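# Causal Inner Products in Superposition: Existence, Identification, and an Explicit Form

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal inner product is a geometry on the representation space of a language model in which concepts that can be varied separately are orthogonal. We study two questions: When does one exist? And what form does it take? Park, Choe and Veitch obtain the inverse covariance of the unembeddings, assuming existence, a basis of $d$ separable concepts, and an independence condition. We show that these hypotheses require at least $1+d(d+1)/2$ words, over eight million for LLaMA-2-7B, and we replace them. With no basis and no independence, whenever a causal inner product exists, there is a canonical one given by the inverse covariance of a *reweighted* vocabulary. We then prove existence for random concept directions in superposition. It holds with high probability if each concept is separable from at most $cd$ others and there are at most $cd^2$ separable pairs. Both bounds are optimal up to the constant $c$. For vocabularies built from sparse random features, this yields an exactly causal inner product computed from the unembedding matrix alone.

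## 1 Introduction

The linear representation hypothesis says that a language model encodes concepts, such as tense or gender, as directions (Mikolov et al., 2013; Elhage et al., 2022). Comparing these directions requires an inner product, and training does not select one. Park et al. (2024) proposed using a *causal inner product*, under which causally separable concepts are orthogonal. Such an inner product converts the probe for a concept into a steering vector for it. Their explicit-form theorem (Theorem 3.4 there) leads to the formula

$$\langle \bar\gamma,\bar\gamma'\rangle=\bar\gamma^\top \mathrm{Cov}(\gamma)^{-1}\bar\gamma', \tag{1.1}$$

where $\gamma\in\mathbb R^d$ is the unembedding of a uniformly random word. The theorem has three hypotheses:

1. **Existence:** some causal inner product exists.
2. **Basis:** there are $d$ mutually separable concepts whose directions form a basis.
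3. **Independence:** the scores that the steering vectors of two separable concepts assign to a uniformly random word are independent, or at least uncorrelated.

The first difficulty is that the basis hypothesis cannot hold at realistic vocabulary sizes, as we will show. The second is that existence is far from clear. Models are thought to store many more concepts than they have dimensions, and in such *superposition* one usually expects only approximate orthogonality.

Our contributions are as follows.

1. First, we remove the basis and independence hypotheses. If any causal inner product exists, then (1.1) is causal after a canonical signed reweighting of the vocabulary (Theorem 3.1). Under the original hypotheses no reweighting is needed, which recovers the original theorem. We also determine when its $d$ free parameters collapse to one (Theorem 3.2).
2. Next, we prove existence for random concept directions and an arbitrary separability graph. We find the thresholds for its degree and its number of edges, up to constants (Theorem 4.1). This is the main technical result.
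3. Finally, we combine these results for vocabularies built from sparse random features. With none of the three hypotheses, the unembedding matrix determines an exactly causal inner product for vocabulary sizes up to order $d^2$ (Theorem 4.2). Formula (1.1) can have constant error in the same setting.

**Background on language models.** The model has a vocabulary of $n$ words. It assigns an embedding $\lambda(x)\in\mathbb R^d$ to a context $x$ and an unembedding $\gamma(y)\in\mathbb R^d$ to a word $y$, and predicts $\mathbb P(y\mid x)\propto\exp(\lambda(x)^\top\gamma(y))$. We write $\mu$ and $\Sigma$ for the mean and covariance of $\gamma(y)$ under the uniform distribution, and assume $\Sigma\succ0$. We identify an inner product with its matrix $M\succ0$. The operator norm is $\|\cdot\|$, and $c,C$ denote positive absolute constants.

## 2 Concepts and Their Geometry

We begin with the definitions of Park et al. (2024), and then restate causal orthogonality as a condition on words.

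### 2.1 Concepts

A binary concept $W$ is specified by counterfactual pairs of words $(y_0,y_1)$, such as ("king", "queen"). A nonzero vector $\bar\gamma_W$ is its *unembedding representation* if each difference $\gamma(y_1)-\gamma(y_0)$ is a positive multiple of $\bar\gamma_W$. We fix a nonempty finite family of concepts that have such representations.

Two concepts $W,Z$ are *causally separable* if the output is well defined for each joint setting of their values. This supplies a *counterfactual quadruple* of distinct words $y_{00},y_{10},y_{01},y_{11}$. Changing the first index gives a pair for $W$, and changing the second gives a pair for $Z$. An example is ("king", "queen", "King", "Queen").

The *separability graph* has the concepts as vertices and the separable pairs as edges. We assume that separable concepts have non-parallel representations, since otherwise no inner product can make them orthogonal.

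### 2.2 Causal Inner Products and Steering

**Definition 2.1** (Causal Inner Product). An inner product $M$ is *causal* if $\bar\gamma_W^\top M\bar\gamma_Z=0$ for all separable $W,Z$.

Call $\bar\lambda$ a *steering vector* for $W$ if $\bar\lambda^\top\bar\gamma_W>0$ and $\bar\lambda^\top\bar\gamma_Z=0$ for every $Z$ separable from $W$. The log odds of a pair equal $\lambda^\top(\gamma(y_1)-\gamma(y_0))$. So adding $\bar\lambda$ to a context raises the odds in every pair for $W$, and fixes the odds in every pair for such a $Z$. Directly from the definitions,

$$M\text{ is causal}\iff M\bar\gamma_W\text{ is a steering vector for every }W. \tag{2.1}$$

Call $W$ *complete* if $\bar\gamma_W$ and the representations of the concepts separable from $W$ together span $\mathbb R^d$. A steering vector for a complete concept is unique up to scale, and it is the embedding representation of Park et al. (2024, Lemma 2.4). Their unification theorem (Theorem 3.2 there) assumes that every concept is complete.

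### 2.3 Counterfactual Parallelograms

Four distinct words form a *parallelogram* if $\gamma(y_{00})+\gamma(y_{11})=\gamma(y_{10})+\gamma(y_{01})$. Its *sides* are $u=\gamma(y_{10})-\gamma(y_{00})$ and $v=\gamma(y_{01})-\gamma(y_{00})$. Its *contrast* $\kappa\in\mathbb R^n$ equals $+1$ at $y_{00},y_{11}$, equals $-1$ at $y_{10},y_{01}$, and vanishes elsewhere.

**Lemma 2.2** (Parallelogram Identity). *Every counterfactual quadruple is a parallelogram. The contrast of any parallelogram satisfies*

$$\sum_y\kappa_y=0,\qquad \sum_y\kappa_y\gamma(y)=0,\qquad B(\kappa):=\sum_y\kappa_y\gamma(y)\gamma(y)^\top=uv^\top+vu^\top .$$

Proofs are collected in Appendix B.

Let $\mathcal K$ be the span of the contrasts of the counterfactual quadruples, and put $\mathcal B=B(\mathcal K)$. By the lemma, for $M\succ0$,

$$M\text{ is causal}\iff \operatorname{tr}(MB)=0\text{ for all }B\in\mathcal B. \tag{2.2}$$

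That is, a causal inner product is one that turns every counterfactual parallelogram into a rectangle.

## 3 Inner Products without a Concept Basis

### 3.1 An Explicit Form

Formula (1.1) weights all words equally, and the independence hypothesis is what justifies that choice. We instead let the geometry choose the weights. Call $\omega\in\mathbb R^n$ *admissible* if $\omega-\frac1n\mathbf 1\in\mathcal K$. Admissible weights may be negative, but they sum to one and preserve the mean $\mu$. Define

$$\mathrm{Cov}_\omega(\gamma)=\sum_y\omega_y(\gamma(y)-\mu)(\gamma(y)-\mu)^\top .$$

**Theorem 3.1** (Explicit Form by Reweighting). *The following are equivalent.*

1. *A causal inner product exists.*
2. *$\mathcal B$ contains no nonzero positive semidefinite matrix.*
3. *The concave function $\log\det\mathrm{Cov}_\omega(\gamma)$ attains a maximum over the admissible $\omega$ with $\mathrm{Cov}_\omega(\gamma)\succ0$.*

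*When they hold, the maximizing covariance $\Sigma_\star$ is unique, and*

$$\langle\bar\gamma,\bar\gamma'\rangle_\star=\bar\gamma^\top\Sigma_\star^{-1}\bar\gamma' \tag{3.1}$$

*is causal. It is the only causal inner product of the form $\mathrm{Cov}_\omega(\gamma)^{-1}$ with $\omega$ admissible. It is also the unique minimizer of $\operatorname{tr}(M\Sigma)-\log\det(M\Sigma)$ over causal $M$. The steering vectors $\bar\lambda_W=\Sigma_\star^{-1}\bar\gamma_W$ satisfy $\bar\lambda_W^\top\Sigma_\star\bar\lambda_Z=0$ for all separable $W,Z$.*

In words, (3.1) is the causal inner product nearest to (1.1) in Gaussian relative entropy. The uncorrelatedness that was assumed for uniform weights is a conclusion for the optimal weights. The optimal weights are unchanged by invertible affine maps of the unembeddings, so the construction respects the symmetry of the softmax model.

### 3.2 Identification

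We next ask how many causal inner products there are, and how (3.1) relates to the original theorem.

**Theorem 3.2** (Identification). *Suppose a causal inner product $M_0$ exists and every concept is complete. Join two concepts when their representations are not $M_0$-orthogonal. Let $V_1,\dots,V_r$ be the spans of the representations in the connected components.*

*(a) $\mathbb R^d$ is the $M_0$-orthogonal direct sum of the $V_j$. The causal inner products are exactly those obtained by rescaling $M_0$ by a positive constant on each $V_j$.*

*(b) If the steering vectors of separable concepts satisfy $\bar\lambda_W^\top\Sigma\bar\lambda_Z=0$, then $\Sigma_\star=\Sigma$. If also $r=1$, then (1.1) is the only causal inner product up to scale.*

Take the family to be a basis $G=[\bar\gamma_{W_1},\dots,\bar\gamma_{W_d}]$ of mutually separable concepts, normalized under a causal $M$. Then $G^\top MG=I$, and part (b) says that $G^\top\Sigma^{-1}G$ is diagonal. This is the explicit-form theorem of Park et al. (2024). Its $d$ free parameters correspond to the extreme case $r=d$.

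Completeness, however, takes a great many words.

**Corollary 3.3** (Vocabulary Requirement). *If causal inner products exist, they form a cone of dimension at least $\binom{d+2}{2}-n$. If moreover every concept is complete, then*

$$n\ge 1+d(d+1)/2,$$

*and equality is possible for every $d\ge2$.*

LLaMA-2-7B has $d=4096$ and $n=32{,}000$. With single-token outputs, as in the original definitions, the hypotheses of either the unification theorem or the explicit-form theorem require $n\ge8{,}390{,}657$. The relevant regime is therefore $n\ll d^2$, to which we now turn.

## 4 Existence in Superposition

### 4.1 Random Concept Directions

We use the standard model of superposition, in which directions are drawn independently at random. Let $a_1,\dots,a_m$ be independent $N(0,I_d/d)$ vectors, and let $T$ be any invertible matrix. The representation of concept $i$ is a positive multiple of $Ta_i$. The matrix $T$ accounts for the fact that training identifies representations only up to a linear map. The *distortion* of an inner product $M$ is $\|T^\top MT-I\|$.

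A concept with fewer than $d$ separable partners almost surely has a steering vector. By (2.1), the question is whether a single positive definite matrix produces steering vectors for all concepts at once.

**Theorem 4.1** (Existence Threshold). *Fix any separability graph, with $E\ge1$ edges and maximum degree $\Delta$.*

*(a) Let $p\ge\log d$, and suppose*

$$\delta:=\sqrt{\frac{\Delta+p}{d}}+\frac{\sqrt E}{d}\le c .$$

*With probability at least $1-Ce^{-p}$, there is a causal inner product with distortion at most $C\delta$.*

*(b) If $\Delta\ge d$ or $E\ge d(d+1)/2$, then almost surely there is no causal inner product.*

*(c) With probability at least $0.9$, every causal inner product has distortion at least $c\big(\sqrt{\Delta/d}+\sqrt E/d\big)$.*

So existence is governed by two numbers, whatever the shape of the graph. Exact orthogonality is available for order $d^2$ separable pairs, with up to order $d$ partners per concept. No logarithmic factors are lost in these thresholds. Taking $p$ proportional to $d$ makes the failure probability exponentially small. Taking $p=\log d$, parts (a) and (c) match up to a constant whenever $\Delta\ge\log d$ or $E\ge d\log d$.

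The obstacle in part (a) is that edges sharing a vertex impose dependent constraints. The proof splits the coordinates into three blocks. The error contributed by each block is cancelled by the entries of $M$ that couple the other two. Each error is then independent of the linear system used to correct it, and we control that system by comparison with a Wishart matrix.

### 4.2 Sparse Vocabularies

Theorem 3.1 appears to require a list of all separable concepts. We now give a model in which the list is unnecessary.

In a *sparse vocabulary*, the words have fixed, distinct, nonempty feature sets $S(y)\subseteq\{1,\dots,m\}$. Each word has at most $s$ features, and each feature occurs in at most $t$ words. With $a_i$ and $T$ as above and any $\beta\in\mathbb R^d$,

$$\gamma(y)=\beta+T\sum_{i\in S(y)}a_i .$$

We assume that the indicator vectors of the sets $S(y)$ have affine dimension at least $d$, so that $\Sigma\succ0$ almost surely. The pattern of co-occurrence is otherwise arbitrary, and a concept may change several features at once.

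**Theorem 4.2** (Causal Inner Product from the Unembeddings). *Consider a sparse vocabulary. Let $p\ge\log d$, and suppose*

$$\delta:=\sqrt{\frac{st+p}{d}}+\frac{s\sqrt n}{d}\le c .$$

*The following hold with probability at least $1-Ce^{-p}$.*

*(a) Run the maximization in Theorem 3.1 with $\mathcal K$ spanned by the contrasts of all parallelograms in the vocabulary. The maximum is attained, and $\Sigma_\star^{-1}$ is causal for every family of concepts that have unembedding representations.*

*(b) If also $\eta:=\sqrt{std/n}\le c$, then some $M$ that is causal for every such family satisfies*

$$\big(1-C(\delta+\eta)\big)\Sigma^{-1}\preceq M\preceq\big(1+C(\delta+\eta)\big)\Sigma^{-1}.$$

The procedure in (a) sees only the unembedding matrix. It lists the parallelograms by comparing sums of pairs of words, and then solves a concave program in at most $n-d-1$ variables. Part (b) gives a new justification for the original formula. For bounded $s,t$ and $d\ll n\ll d^2$, (1.1) is within a factor $1+o(1)$ of an exactly causal inner product.

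## 5 Examples

We now work through three examples that mark the limits of the theorems. Each is an exact calculation; we report no experiments on trained models.

**Uniform weights can have constant error.** Take $K$ blocks of six words. Each block has its own four features $b,b',f,g$, and its words are

$$\{b\},\quad\{b,f\},\quad\{b,g\},\quad\{b,f,g\},\quad\{b'\},\quad\{b',f,g\}.$$

Let $d=4K-1$, which is the affine dimension of the indicator vectors. Then $n=6K$, $s=3$ and $t=4$, so Theorem 4.2(a) applies for large $K$. In each block, "add $f$" and "add $g$" are separable concepts.

Almost surely the unembeddings are an invertible affine image of the indicator vectors, so we can compute cosines in indicator coordinates. Regress the $f$ and $g$ coordinates on all the $b$ and $b'$ coordinates. The residual covariance is block diagonal, with blocks

$$\frac1{2n}\begin{pmatrix}3&1\\1&3\end{pmatrix}.$$

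Its inverse is the corresponding submatrix of $\Sigma^{-1}$. Under (1.1), the two concepts therefore have cosine $-1/3$ for every $K$. Multiplying the weights of the first four words in each block by $\frac12,\frac32,\frac32,\frac12$ cancels the off-diagonal entries and makes the cosine zero.

**The quadratic vocabulary range is optimal.** Keep only the first four words of each block, and take $K=d(d+1)/2$. The concepts "add $f$" and "add $g$" have independent random directions, and their separability graph is a matching with $K$ edges. By Theorem 4.1(b), this vocabulary of $2d(d+1)$ words almost surely has no causal inner product.

**The free parameters can collapse to one.** Place eight words at the vertices of a regular octagon in $\mathbb R^2$. They form two squares, whose sides define four complete concepts. Here $\Sigma$ is a multiple of $I$, and sides of different squares are never orthogonal. Theorem 3.2(b) applies with $r=1$.

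## 6 Discussion and Related Work

In the sparse model, the causal inner product changes character at a vocabulary size of order $d^2$. Well below this size, it exists even for random feature directions, but it is far from unique. Uniqueness becomes possible only at the scale where random directions can fail to admit one. Thus the existence of a causal inner product is not, by itself, evidence that training has arranged the directions.

The results have three limitations. The existence theorems concern random directions, and we do not show that trained models follow this law. Their constants are not optimized. The reweighting formula uses exact parallelograms, whereas those in trained models are approximate; Theorem 4.1 does not depend on parallelograms.

**Causal inner products.** The framework is due to Park et al. (2024). It has since been used to study hierarchical concepts (Park et al., 2025) and multilingual models (Marinov et al., 2026). Park et al. (2026) derive a steering method from information geometry, using the covariance of the unembeddings under each context's output distribution. Yokoi et al. (2024) whiten word embeddings using word frequencies. Both involve non-uniform weights, but the weights are not chosen to make separable concepts exactly orthogonal. We know of no earlier version of the explicit-form theorem without the basis hypothesis.

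**Orthogonality and superposition.** Jiang et al. (2024) study how linear and orthogonal structure arise from training in a latent variable model. Uselis et al. (2026) derive both from compositional generalization on a full grid of concepts. Golechha et al. (2025) caution that approximate orthogonality after whitening also appears for random concepts. Garg et al. (2026) bound the number of features that can be approximately read by linear probes from all sparse combinations. We ask instead for zero interference on a prescribed graph, from a single inner product.

**Ellipsoid fitting.** The closest mathematical problem is to find $M\succeq0$ with $a_i^\top Ma_i=1$ for independent Gaussian points. Feasibility for $cd^2$ points was proved by Hsieh et al. (2023), Bandeira et al. (2023) and Tulsiani and Wu (2023). The sharp threshold $d^2/4$ was established by Misiakiewicz and Wen (2026), de la Cerda et al. (2026) and Koehler and Sohn (2026).

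Those constraints are independent. They cover our orthogonality equations when the graph is a matching, by fitting the points $(a_i\pm a_j)/\sqrt2$. That reduction fails once a concept has two partners. Proposition B.1 treats arbitrary graphs, and contains ellipsoid fitting up to a constant as its diagonal case. We leave the sharp constant for graphs open.

**Techniques.** Theorem 3.1 applies the maximum-determinant duality of covariance selection (Dempster, 1972; Sturmfels and Uhler, 2010). The additional observation is that the correction to $\Sigma$ is a reweighting of words. For vocabularies contained in a Boolean cube, the word count in Corollary 3.3 is related to the reverse Sauer inequality (Bollobás and Radcliffe, 1995).

Perturbing the identity, with an error independent of the correcting system, is the strategy of Kane and Diakonikolas (2023) and Bandeira et al. (2023). They obtain independence by separating lengths from directions, where we use three coordinate blocks. Lemma B.2 follows the moment comparisons of Haagerup and Thorbjørnsen (1999), Buchholz (2001) and Bandeira and van Handel (2016). The dimension count in Theorem 4.1(b) uses the vertex-by-vertex construction of Lovász et al. (1989).

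## A Summary of Main Results

| Result | Existence | Basis | Independence | Directions | Inner product |
|---|---|---|---|---|---|
| Park et al. (2024) | assumed | assumed, forcing $n>d^2/2$ | assumed | fixed | $\Sigma^{-1}$ |
| Theorem 3.1 | characterized | not needed | not needed | fixed | $\Sigma_\star^{-1}$ |
| Theorem 4.1 | proved for $\Delta\le cd$, $E\le cd^2$ | not needed | not needed | random | small distortion |
| Theorem 4.2 | proved for $st\le cd$, $ns^2\le cd^2$ | not needed | not needed | random | $\Sigma_\star^{-1}$, from unembeddings alone |

## B Proofs

### B.1 Proof of Lemma 2.2

For a counterfactual quadruple, write $\gamma(y_{1j})-\gamma(y_{0j})=\alpha_j\bar\gamma_W$ and $\gamma(y_{i1})-\gamma(y_{i0})=\beta_i\bar\gamma_Z$. The two paths from $y_{00}$ to $y_{11}$ give

$$\alpha_0\bar\gamma_W+\beta_1\bar\gamma_Z=\beta_0\bar\gamma_Z+\alpha_1\bar\gamma_W .$$

The representations are not parallel, so $\alpha_0=\alpha_1$ and the quadruple is a parallelogram. The vertices of any parallelogram have the form $x,x+u,x+v,x+u+v$. The three identities follow by expansion. ∎

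### B.2 Proof of Theorem 3.1

By Lemma 2.2, $\mathrm{Cov}_\omega(\gamma)=\Sigma+B(\omega-\frac1n\mathbf 1)$. So the admissible covariances are exactly the elements of $\Sigma+\mathcal B$.

*1 implies 2.* If $M$ is causal and $B\in\mathcal B$ is positive semidefinite, then $\operatorname{tr}(MB)=0$ forces $B=0$.

*2 implies 3.* The set $\{S\in\Sigma+\mathcal B:S\succeq0\}$ is closed. If it contained a sequence with $\|S_k\|\to\infty$, a limit point of $S_k/\|S_k\|$ would be a nonzero positive semidefinite element of $\mathcal B$. Hence the set is compact. The determinant attains a maximum on it. The maximizer is positive definite because $\det\Sigma>0$.

*3 implies 1.* At a maximizer $S$, the derivative in each direction $B\in\mathcal B$ vanishes, so $\operatorname{tr}(S^{-1}B)=0$. By (2.2), $S^{-1}$ is causal.

Now let $S\in\Sigma+\mathcal B$ be any positive definite matrix whose inverse is causal. For causal $M$, (2.2) gives $\operatorname{tr}(M\Sigma)=\operatorname{tr}(MS)$. Hence

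$$\operatorname{tr}(M\Sigma)-\log\det(M\Sigma)=\sum_{j=1}^d(\theta_j-\log\theta_j)+\log\frac{\det S}{\det\Sigma},$$

where the $\theta_j>0$ are the eigenvalues of $S^{1/2}MS^{1/2}$. The right side is uniquely minimized at $M=S^{-1}$. The left side does not involve $S$, so there is only one such $S$. This proves the uniqueness and optimality claims.

Finally, $\bar\lambda_W$ is a steering vector by (2.1), and $\bar\lambda_W^\top\Sigma_\star\bar\lambda_Z=\bar\gamma_W^\top\Sigma_\star^{-1}\bar\gamma_Z=0$. ∎

The claims about $\Sigma_\star$ used only Lemma 2.2 and (2.2). They therefore hold for any set of parallelograms, with "causal" replaced by "makes the sides of each parallelogram orthogonal".

### B.3 Proof of Theorem 3.2 and Corollary 3.3

*Part (a).* The $V_j$ are nonzero and mutually $M_0$-orthogonal by construction. They span $\mathbb R^d$ by completeness. In particular, $r\le d$.

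Let $H_W$ be the span of the $\bar\gamma_Z$ with $Z$ separable from $W$. It lies in the $M_0$-orthogonal complement of $\bar\gamma_W$, and by completeness it equals that hyperplane. If $M$ is causal, both $M\bar\gamma_W$ and $M_0\bar\gamma_W$ annihilate $H_W$. Hence $M\bar\gamma_W=\theta_WM_0\bar\gamma_W$ for some $\theta_W>0$. Symmetry of $M$ and $M_0$ gives

$$(\theta_W-\theta_{W'})\,\bar\gamma_{W'}^\top M_0\bar\gamma_W=0$$

for all $W,W'$. So $\theta$ is constant on components, and $M$ has the stated form. Conversely, any such rescaling multiplies each $M_0\bar\gamma_W$ by a positive number, so it is causal by (2.1).

*Part (b).* Take $\bar\lambda_Z=M_0\bar\gamma_Z$ for each concept. As $Z$ ranges over the concepts separable from $W$, these vectors span $M_0H_W$, which is the annihilator of $\bar\gamma_W$. By hypothesis they also annihilate $\Sigma\bar\lambda_W$. Thus $\Sigma\bar\lambda_W=\theta\bar\gamma_W$ for some $\theta$, and pairing with $\bar\lambda_W$ shows $\theta>0$. So $\Sigma^{-1}\bar\gamma_W$ is a steering vector for each $W$, and $\Sigma^{-1}$ is causal. Theorem 3.1 gives $\Sigma_\star=\Sigma$, and part (a) gives uniqueness when $r=1$. ∎

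*The corollary.* Since $\Sigma\succ0$, the equations $\sum_y\kappa_y=0$ and $\sum_y\kappa_y\gamma(y)=0$ have rank $d+1$. Hence $\dim\mathcal B\le\dim\mathcal K\le n-d-1$. By (2.2), the causal inner products form a relatively open cone in the orthogonal complement of $\mathcal B$ among symmetric matrices. If nonempty, this cone has dimension at least

$$\frac{d(d+1)}2-(n-d-1)=\binom{d+2}{2}-n .$$

Under completeness its dimension is $r\le d$, which gives $n\ge1+d(d+1)/2$. For equality, take as unembeddings the vectors in $\{0,1\}^d$ with at most two ones. The $d$ coordinates define pairwise separable concepts, and the Euclidean inner product is causal. ∎

### B.4 Proof of Theorem 4.1(a)

Let $A$ have columns $a_1,\dots,a_m$. Given a set $\Omega\subseteq\{1,\dots,m\}^2$, let $F_\Omega$ denote a matrix $F$ with its entries outside $\Omega$ set to zero. Let $\mathbb R^\Omega$ be the space of matrices supported on $\Omega$, with the Frobenius inner product. Put $\Omega_i=\{j:(i,j)\in\Omega\}$.

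**Proposition B.1** (Exact Orthogonalization). *Let $\Omega$ be symmetric, with $N=|\Omega|\ge1$ and $\Delta=\max_i|\Omega_i|$. Let $p\ge\log d$, and suppose $\delta=\sqrt{(\Delta+p)/d}+\sqrt N/d\le c$. With probability at least $1-Ce^{-p}$, there is a symmetric $M$ with*

$$(A^\top MA-I)_\Omega=0\qquad\text{and}\qquad\|M-I\|\le C\delta .$$

For Theorem 4.1(a), let $\Omega$ be the set of ordered edges, so that $N=2E$. For small $c$ we have $M\succ0$, and $T^{-\top}MT^{-1}$ is the required inner product.

**Standard estimates.** A *normalized Gaussian matrix* with $k$ rows has independent $N(0,1/k)$ entries. Write $\|F\|_{L^p}=(\mathbb E\|F\|^p)^{1/p}$. We use three known bounds, valid for $p\ge1$.

- **(G1)** If $X$ is normalized Gaussian with $k\ge p$ rows and $F$ is fixed, then $\|XF\|_{L^p}\le C(\|F\|+\|F\|_{\mathrm F}/\sqrt k)$.
- **(G2)** If $X$ is a $k\times\ell$ normalized Gaussian matrix and $\ell+p\le k$, then $\|X^\top X-I\|_{L^p}\le C\sqrt{(\ell+p)/k}$.
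- **(G3)** If $G\in\mathbb R^\Omega$ has independent standard normal entries on $\Omega$, then $\|G\|_{L^p}\le C(\sqrt\Delta+\sqrt{\log m}+\sqrt p)$ and $(\mathbb E\|G\|_{\mathrm F}^p)^{1/p}\le\sqrt N+C\sqrt p$.

Here (G1) is Chevet's inequality with Gaussian concentration, and (G2) is the usual singular value bound (Vershynin, 2018, Sections 8.7 and 4.6). Bound (G3) is Theorem 3.1 of Bandeira and van Handel (2016) with Gaussian concentration.

We also use two elementary facts. First, $\mathbb P(\|F\|>e\|F\|_{L^p})\le e^{-p}$. Second, the $L^p$ norm of a maximum of $m$ variables is at most $m^{1/p}$ times the largest of their $L^p$ norms.

The next lemma handles the dependence between constraints.

**Lemma B.2** (Wishart Comparison). *Let $Q_1,\dots,Q_m$ be fixed matrices with $k'$ rows. Suppose $\|Q_i\|\le1$ and $\|\sum_iQ_iQ_i^\top\|\le L$, where $L$ is a positive integer. Let $x_1,\dots,x_m$ be independent $N(0,I_k/k)$ vectors, and let $R$ be the block matrix with blocks*

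$$R_{ij}=(x_i^\top x_j-\mathbf 1_{i=j})\,Q_i^\top Q_j .$$

*If $V$ is a $k\times L$ normalized Gaussian matrix, then for every even $p\ge2$,*

$$\mathbb E\operatorname{tr}R^p\le k'\,\mathbb E\operatorname{tr}(V^\top V-I_L)^p .$$

*Proof.* Put $P_i=Q_iQ_i^\top$, so that $0\preceq P_i\preceq I$. With $i_{p+1}=i_1$,

$$\operatorname{tr}R^p=\sum_{i_1,\dots,i_p}\ \prod_{h=1}^p\big(x_{i_h}^\top x_{i_{h+1}}-\mathbf 1_{i_h=i_{h+1}}\big)\ \operatorname{tr}(P_{i_1}\cdots P_{i_p}).$$

Expand each inner product in coordinates and apply Wick's formula to the $2p$ Gaussian factors. By inclusion–exclusion, the centering removes exactly the pairings that match the two factors of some inner product with each other.

Each remaining pairing contributes $k^{-p}$ times two indicators. One imposes equalities among the coordinate indices, and the other imposes equalities among the $i_h$. Sum over the coordinate indices, and group the pairings by the partition $\pi$ of $\{1,\dots,p\}$ generated by the second set of equalities. This gives

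$$\mathbb E\operatorname{tr}R^p=\sum_\pi\nu_\pi\operatorname{tr}T_\pi,\qquad T_\pi=\sum_{\substack{i_1,\dots,i_p\text{ constant}\\\text{on each block of }\pi}}P_{i_1}\cdots P_{i_p}. \tag{B.1}$$

The coefficients $\nu_\pi\ge0$ depend only on $\pi$ and $k$. Different blocks are allowed to carry the same index.

We claim that $\|T_\pi\|\le L^{|\pi|}$, where $|\pi|$ is the number of blocks. Define linear maps

$$O:v\mapsto\sum_iP_iv\otimes e_i,\qquad D:v\otimes e_i\mapsto P_iv\otimes e_i .$$

Then $O^\top(v\otimes e_i)=P_iv$. Also $\|D\|\le1$ and $\|O\|^2=\|\sum_iP_i^2\|\le L$.

Read the positions $p,\dots,1$ in order, and give each non-singleton block its own tensor factor $\mathbb R^m$ to store its index.

- At the first position read in such a block, apply $O$, creating its factor.
- At each intermediate position of the block, apply $D$ on that factor.
- At the last position of the block, apply $O^\top$, removing the factor.
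- At a singleton block, apply $\sum_iP_i$.

Each map acts as the identity on the other factors present. The composition is $T_\pi$. Each block contributes at most $L$ to the product of the norms, which proves the claim.

Hence $\mathbb E\operatorname{tr}R^p\le k'\sum_\pi\nu_\pi L^{|\pi|}$. Now apply (B.1) with $m=L$ and every $Q_i$ equal to the scalar $1$. It shows that $\sum_\pi\nu_\pi L^{|\pi|}=\mathbb E\operatorname{tr}(V^\top V-I_L)^p$. ∎

*Proof of Proposition B.1.* Round $p$ up to an even integer, which changes $\delta$ by at most a constant factor. Discard the indices with $\Omega_i=\emptyset$. Then $m\le N\le d^2$, so $m^{1/p}\le e^2$ and $\log m\le2p$. We choose $c$ last, small enough for all the estimates below; this also forces $d$ to be large.

Write $d=k_1+k_2+k_3$ with each $k_b\in[d/4,d/2]$. Split the rows of $A$ into the blocks

$$\sqrt{k_1/d}\,X,\qquad\sqrt{k_2/d}\,Y,\qquad\sqrt{k_3/d}\,Z .$$

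In this proof, $X,Y,Z$ thus denote independent normalized Gaussian matrices. Define

$$\Phi:\mathbb R^\Omega\to\mathbb R^{k_1\times k_2},\qquad\Phi(F)=XFY^\top .$$

Its adjoint is $\Phi^*(U)=(X^\top UY)_\Omega$. Put $\Gamma=\Phi^*\Phi$.

**Step 1: $\|\Gamma-I\|\le1/2$ with probability at least $1-3e^{-p}$.** Let $x_i,y_i$ be the columns of $X,Y$, and let $Q_i$ have columns $(y_j)_{j\in\Omega_i}$. The entry of $\Gamma$ at $(i,j),(i',j')$ is $(x_i^\top x_{i'})(y_j^\top y_{j'})$. Therefore

$$\Gamma=\operatorname{diag}(Q_1^\top Q_1,\dots,Q_m^\top Q_m)+R,$$

with $R$ defined as in Lemma B.2.

By (G2) and $m^{1/p}\le e^2$, with probability at least $1-e^{-p}$,

$$\max_i\|Q_i^\top Q_i-I\|\le C\delta\le1/4. \tag{B.2}$$

Since $\Omega$ is symmetric, $\sum_iQ_iQ_i^\top=YD_\Omega Y^\top$, where $D_\Omega=\operatorname{diag}(|\Omega_j|)$. Apply (G1) to $D_\Omega^{1/2}$. With probability at least $1-e^{-p}$,

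$$\Big\|\sum_iQ_iQ_i^\top\Big\|\le L:=\lceil C(\Delta+N/d)\rceil. \tag{B.3}$$

Note that $L+p\le C\delta^2d\le k_1$.

Condition on a $Y$ satisfying (B.2) and (B.3). Lemma B.2 applies to the matrices $Q_i/\sqrt2$. Together with (G2), it gives

$$\mathbb E_X\|R\|^p\le\mathbb E_X\operatorname{tr}R^p\le2^pk_2L\;\mathbb E\|V^\top V-I\|^p\le d^2(C\delta)^p .$$

Since $d^{2/p}\le e^2$, we get $\|R\|\le C\delta\le1/4$ with conditional probability at least $1-e^{-p}$. This proves Step 1.

**Step 2: correcting the error of the third block.** Let $J=\Gamma^{-1}$ if $\|\Gamma-I\|\le1/2$, and let $J=0$ otherwise. Then $\|J\|\le2$, and $J$ depends only on $X,Y$. Define

$$U=\Phi J\big[(Z^\top Z-I)_\Omega\big].$$

On the event of Step 1 we have $\Phi^*\Phi J=I$, so

$$(X^\top UY)_\Omega=(Z^\top Z-I)_\Omega. \tag{B.4}$$

We show that $\|U\|_{L^p}\le C\delta$.

Let $Z'$ be an independent copy of $Z$, and put $Z_\pm=(Z\pm Z')/\sqrt2$. These are independent normalized Gaussian matrices, and

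$$Z^\top Z-Z'^\top Z'=Z_+^\top Z_-+Z_-^\top Z_+ .$$

The two terms on the right have the same law, and $\mathbb E Z'^\top Z'=I$. Jensen's inequality and the triangle inequality give

$$\|U\|_{L^p}\le2\|\Phi J\xi\|_{L^p},\qquad\xi=(Z_+^\top Z_-)_\Omega .$$

Let $Z_-^{(i)}$ consist of the columns of $Z_-$ indexed by $\Omega_i$, and put $\rho=\max_i\|Z_-^{(i)}\|$. By (G2), $\|\rho\|_{L^p}\le C$.

Given $X,Y,Z_-$, the rows of $\xi$ are independent centered Gaussian vectors. On its support, row $i$ has covariance $k_3^{-1}Z_-^{(i)\top}Z_-^{(i)}$. Thus $J\xi$ is a centered Gaussian vector in $\mathbb R^\Omega$ with covariance at most $\sigma^2I$, where $\sigma=2\rho/\sqrt{k_3}$. Adding a conditionally independent centered Gaussian vector raises its covariance to exactly $\sigma^2I$. Jensen's inequality then gives

$$\|\Phi J\xi\|_{L^p}\le\|\sigma\,XGY^\top\|_{L^p}\le\frac C{\sqrt d}\,\|XGY^\top\|_{L^p},$$

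where $G$ is as in (G3), and $\sigma,X,Y,G$ are independent.

The matrix $GY^\top$ has rank at most $k_2\le2k_1$, so its Frobenius norm is at most $\sqrt{2k_1}\,\|GY^\top\|$. Apply (G1) first to $X$ and then to $Y$, and finish with (G3):

$$\|XGY^\top\|_{L^p}\le C\|YG^\top\|_{L^p}\le C\big(\sqrt\Delta+\sqrt p+\sqrt{N/d}\big).$$

Hence $\|U\|_{L^p}\le C\delta$. So with probability at least $1-4e^{-p}$, both (B.4) and $\|U\|\le C\delta$ hold.

**Step 3: assembling $M$.** Define the symmetric $d\times d$ matrix

$$F_3=\frac{k_3}{2\sqrt{k_1k_2}}\begin{pmatrix}0&U&0\\U^\top&0&0\\0&0&0\end{pmatrix},$$

which satisfies $\|F_3\|\le\|U\|$. Both $\Omega$ and the right side of (B.4) are symmetric, so

$$(A^\top F_3A)_\Omega=\frac{k_3}{2d}\big(X^\top UY+Y^\top U^\top X\big)_\Omega=\frac{k_3}d(Z^\top Z-I)_\Omega .$$

Permuting the roles of the three blocks gives matrices $F_1$ and $F_2$ with the same property for $X$ and $Y$. All three constructions succeed with probability at least $1-12e^{-p}$. Finally,

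$$A^\top A-I=\frac{k_1}d(X^\top X-I)+\frac{k_2}d(Y^\top Y-I)+\frac{k_3}d(Z^\top Z-I).$$

Therefore $M=I-F_1-F_2-F_3$ satisfies both conclusions. ∎

### B.5 Proof of Theorem 4.1(b) and (c)

Replacing $M$ by $T^\top MT$, we may take $T=I$.

*Part (b).* Almost surely, any $d$ or fewer columns of $A$ are linearly independent. If vertex $i$ has $d$ neighbors, a causal $M$ would satisfy $Ma_i=0$, which is impossible.

Suppose instead that $\Delta<d$ and $E\ge d(d+1)/2$. Consider the manifold of pairs $(M,A)$ in which $M\succ0$, $\operatorname{tr}M=1$, and $A$ has the independence property above. On it, define the map to $\mathbb R^E$ with coordinates $a_i^\top Ma_j$, one for each edge.

This map is a submersion. To produce a prescribed derivative $(\tau_{ij})$, hold $M$ fixed and choose perturbations $\dot a_1,\dot a_2,\dots$ in order. The vector $\dot a_j$ must solve

$$(Ma_i)^\top\dot a_j=\tau_{ij}-\dot a_i^\top Ma_j$$

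for each neighbor $i<j$. This is possible because these vectors $Ma_i$ are linearly independent.

The zero set of the map is therefore empty or a manifold of dimension

$$md+d(d+1)/2-1-E<md .$$

Its projection onto the $A$ coordinates has Lebesgue measure zero. This proves (b).

*Part (c).* By (b), we may assume $\Delta<d$ and $N:=2E\le2d^2$. Let $M=I+F$ be any causal inner product. The events below depend only on $A$.

Take a vertex $i$ of degree $\Delta$, and let $\Pi$ be the orthogonal projection onto the span of its neighbors' vectors. Since $\Pi Ma_i=0$, we have $\|\Pi a_i\|\le\|F\|\,\|a_i\|$. The variables $d\|\Pi a_i\|^2$ and $d\|a_i\|^2$ are chi-squared with $\Delta$ and $d$ degrees of freedom. Hence $\|F\|\ge c\sqrt{\Delta/d}$ with probability at least $0.98$.

Next let $\Omega$ be the set of ordered edges. Put $g_{ij}=a_i^\top a_j$ and $S=\sum_{(i,j)\in\Omega}g_{ij}a_ia_j^\top$. Since $a_i^\top Fa_j=-g_{ij}$ on $\Omega$,

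$$\sum_{(i,j)\in\Omega}g_{ij}^2=-\operatorname{tr}(FS)\le\sqrt d\,\|F\|\,\|S\|_{\mathrm F}. \tag{B.5}$$

The variable $\sqrt d\,g_{ij}$ is $\|a_i\|$ times an independent standard normal. So $\mathbb P(d\,g_{ij}^2\le\theta)\le0.01$ for some absolute $\theta>0$. By Markov's inequality for the number of small terms, the left side of (B.5) is at least $\theta N/(2d)$ with probability at least $0.98$.

For the right side, expand

$$\|S\|_{\mathrm F}^2=\sum_{(i,j),(k,l)\in\Omega}g_{ij}g_{kl}g_{ik}g_{jl}.$$

Using $\mathbb E\|a_i\|^4\le3$, the terms fall into three cases.

- The edges coincide in $2N$ terms, each with expectation at most $9/d$.
- They share one vertex in at most $4N\Delta$ terms, each with expectation at most $3/d^2$.
- They are disjoint in at most $N^2$ terms, each with expectation $d^{-3}$.

Thus $\mathbb E\|S\|_{\mathrm F}^2\le32N/d$, and $\|S\|_{\mathrm F}\le40\sqrt{N/d}$ with probability at least $0.98$. Then (B.5) gives $\|F\|\ge c\sqrt E/d$. The three events hold together with probability at least $0.94$, and averaging the two lower bounds proves (c). ∎

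### B.6 Proof of Theorem 4.2

Both conclusions are invariant under invertible affine maps, so take $T=I$ and $\beta=0$. Let $z(y)\in\{0,1\}^m$ be the indicator of $S(y)$, so that $\gamma(y)=Az(y)$.

*Part (a).* Join two distinct features if some word contains both. This graph has maximum degree at most $st$ and at most $ns^2$ ordered edges. By Proposition B.1, with probability at least $1-Ce^{-p}$ there is an $M\succ0$ with $\|M-I\|\le C\delta$ and $a_i^\top Ma_j=0$ on every edge. If the graph has no edges, take $M=I$.

A fixed nonzero vector lies in the kernel of $A$ with probability zero, and there are finitely many quadruples of words. So almost surely every parallelogram satisfies

$$z(y_{00})+z(y_{11})=z(y_{10})+z(y_{01}).$$

Put $f=z(y_{10})-z(y_{00})$ and $g=z(y_{01})-z(y_{00})$. If a coordinate were nonzero in both $f$ and $g$, that coordinate of $z(y_{11})$ would be $2$ or $-1$. Hence $f$ and $g$ have disjoint supports.

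For $i\in\operatorname{supp}f$ and $j\in\operatorname{supp}g$, the pair $(z_i,z_j)$ takes all four binary values on the four words. One of the words therefore contains both features, so $a_i^\top Ma_j=0$. It follows that $(Af)^\top M(Ag)=0$. Thus $M$ makes the sides of every parallelogram orthogonal. By the remark ending Section B.2, the maximum is attained and $\Sigma_\star^{-1}$ has the same property.

It remains to check that this covers every family of concepts. Three distinct vertices of $\{0,1\}^m$ are never collinear, so almost surely no three unembeddings are collinear. Separable concepts therefore have non-parallel representations. By Lemma 2.2, every counterfactual quadruple is a parallelogram. So both $M$ and $\Sigma_\star^{-1}$ are causal.

*Part (b).* Let $\Lambda$ be the covariance of $z(y)$ for a uniformly random word, so that $\Sigma=A\Lambda A^\top$. The second-moment matrix of $z(y)$ has nonnegative entries and row sums at most $st/n$. Hence $\|\Lambda\|\le st/n$.

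Let $q_i$ be the fraction of words containing feature $i$. Then $q_i\le t/n\le1/2$ and $\sum_iq_i\ge1$. Therefore $\operatorname{tr}\Lambda=\sum_iq_i(1-q_i)\ge1/2$.

For a unit vector $x$, the variable $d\,x^\top\Sigma x$ is a sum of independent squared standard normals, weighted by the eigenvalues of $\Lambda$. By Laurent and Massart (2000, Lemma 1), for every $\tau>0$,

$$\mathbb P\Big(|d\,x^\top\Sigma x-\operatorname{tr}\Lambda|>2\|\Lambda\|_{\mathrm F}\sqrt\tau+2\|\Lambda\|\tau\Big)\le2e^{-\tau}.$$

Take $\tau=4d$ and a union bound over a $\frac14$-net of the sphere with at most $9^d$ points. Since $\|\Lambda\|_{\mathrm F}^2\le\|\Lambda\|\operatorname{tr}\Lambda$, with probability at least $1-2e^{-d}$,

$$\Big\|\frac d{\operatorname{tr}\Lambda}\Sigma-I\Big\|\le C\left(\sqrt{\frac{d\|\Lambda\|}{\operatorname{tr}\Lambda}}+\frac{d\|\Lambda\|}{\operatorname{tr}\Lambda}\right)\le C\eta .$$

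Here $e^{-d}\le e^{-p}$. Combining this bound with $\|M-I\|\le C\delta$ shows that the causal inner product $(d/\operatorname{tr}\Lambda)M$ satisfies the stated inequalities. ∎
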